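# Worst-Case Width Thresholds for the Kernel Logistic Regression Approximation of an Additive ReLU Network

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how wide the additive ReLU network SATURNN must be to match its limiting kernel logistic regression on every dataset of at most $N$ samples. The number $d$ of features is fixed. Both models are trained to global optimality in a ball of fixed radius around the initialization, with ties broken by least norm. The required width is of order $N^6$ for $d=1$, $N^{12}$ for $d=2$, and $2^{\Theta(N)}$ for $d\ge3$. The upper bounds need no separation or eigenvalue assumption. Below the thresholds, explicit datasets with repeated and closely spaced inputs make the two models predict opposite classes with probability bounded away from zero. At the training inputs alone, the threshold is $N^6$ for every $d$, and no data-independent kernel lowers it, even one chosen after seeing the initialization.

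## 1. Introduction

Additive models are easy to read because each feature acts through one univariate function. Guyomard et al. (2023) introduced an additive ReLU network of width $p$, called SATURNN, which is trained in a ball of radius $R$ around its initialization. They argue that for large $p$ it can be replaced by an Expected Kernel Logistic Regression (EKLR) with an explicit kernel. This leaves open how large $p$ must be, in terms of the sample size, for the two trained classifiers to agree.

The neural tangent kernel literature (Jacot et al., 2018) gives sufficient widths in related settings. The bounds of Arora et al. (2019) and Lee et al. (2020) depend on the least eigenvalue of the kernel matrix, which the sample size does not control. Plenk et al. (2026) treat the cross-entropy for smooth activations and a fixed dataset. For ReLU networks in a fixed ball, the known linearization error is $\tilde O(p^{-1/6})$ (Allen-Zhu et al., 2019; Cao & Gu, 2019; Ji et al., 2021).

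Less is known about necessary widths. Boix-Adserà & Littwin (2023) obtain tight conditions for lazy training of smooth models under the square loss, with a one-parameter example as the lower bound. Separations such as that of Wei et al. (2019) concern networks outside the kernel regime. Ongie et al. (2020) use the parallelogram law to show that the norm induced by weight decay is not a kernel norm. To our knowledge, no earlier work gives matching width bounds, uniform over datasets, for the predictions of a ReLU network trained in a fixed ball.

We make three contributions. The first is a sufficient width for every dataset, based on an approximate representer theorem for the network itself. The second is a family of datasets showing that this width is necessary, up to a constant factor for $d\le2$ and up to the constant in the exponent for $d\ge3$. The third is a lower bound of order $N^6$ against every data-independent kernel. The thresholds are:

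| Agreement with EKLR required at | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| the training inputs | $N^6$ | $N^6$ | $N^6$ |
| all inputs | $N^6$ | $N^{12}$ | $2^{\Theta(N)}$ |

Section 2 defines the models, Section 3 gives the upper bounds, Section 4 gives the lower bounds, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Network and Kernel Modeling

Fix $d\ge1$ and $r,R>0$. A dataset is a list of $N$ pairs $(x^{(i)},y^{(i)})$ with $x^{(i)}\in\mathbb R^d$, $\|x^{(i)}\|_2\le r$ and $y^{(i)}\in\{0,1\}$. Repetitions are allowed. Sup norms are taken on $Q=[-r,r]^d$.

### 2.1. The additive network

With $\phi(u)=\max(u,0)$, the score of SATURNN is

$$\psi(x,\theta)=\frac1{\sqrt p}\Big[\beta_0+\sum_{k=1}^p\beta_k\,\phi\big(s_k(x_{\upsilon(k)}-t_k)\big)\Big],\qquad\theta=(\beta,t).$$

We use the knots $t_k$ instead of the biases $b_k=-s_kt_k$, which is an isometric change of variables. The signs $s_k\in\{\pm1\}$ and selectors $\upsilon(k)\in\{1,\dots,d\}$ are uniformly distributed and are not trained. The initialization is $\beta_k^{(0)}\sim\mathcal N(0,1)$ and $t_k^{(0)}\sim\mathcal U[-r,r]$. All draws are independent. Write

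$$\psi_0=\psi(\cdot,\theta^{(0)}),\quad f_\theta=\psi(\cdot,\theta)-\psi_0,\quad g_0(x)=\nabla_\theta\psi(x,\theta^{(0)}),\quad\Theta_R=\{\theta:\|\theta-\theta^{(0)}\|_2\le R\}.$$

### 2.2. The expected kernel

The tangent kernel is $\kappa_0(x,x')=g_0(x)^Tg_0(x')$. Its expectation is $\kappa(x,x')=1/p+\sum_j\kappa_j(x_j,x_j')$, where

$$\kappa_j(u,u')=\frac1{4rd}\sum_{s=\pm1}\int_{-r}^r\Big[\phi(s(u-t))\phi(s(u'-t))+\mathbb 1_{\{s(u-t)>0\}}\mathbb 1_{\{s(u'-t)>0\}}\Big]dt.\tag{1}$$

This kernel is Lipschitz, and its indicator terms sum to $\frac12-\frac1{4rd}\|x-x'\|_1$. Let $\mathcal H$ be its reproducing kernel Hilbert space (RKHS). For additive functions $f=\sum_jf_j(x_j)$ and $g=\sum_jg_j(x_j)$, put $\mathcal D(f,g)=\sum_j\int_{-r}^rf_j'g_j'$.

**Lemma 2.1** (The space of the kernel). *The space $\mathcal H$ consists of the additive functions with components in $H^1[-r,r]$. For any $x\in Q$, $\|f\|_{\mathcal H}^2$ is equivalent to $f(x)^2+\mathcal D(f,f)$, with constants depending only on $d$ and $r$.*

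*Proof.* By (1), the elements of $\mathcal H$ are the $L^2$ mixtures of the constant, ReLU and indicator features, and the norm is the least norm of the coefficients. Differentiating a mixture gives one inequality. Conversely, the indicators with $s=1$ and coefficients $4rd\,f_j'$ represent $f_j-f_j(-r)$, and the two orientations with equal constant coefficients represent constants. □

### 2.3. Training and initialization

Let $\sigma$ be the sigmoid. The total cross-entropy of a score $F$ is

$$J(F)=\sum_{i=1}^N\Big[\log\big(1+e^{F(x^{(i)})}\big)-y^{(i)}F(x^{(i)})\Big].$$

The trained network is $\hat\psi=\psi(\cdot,\hat\theta)$, where $\hat\theta$ is any global minimizer of the loss on $\Theta_R$ at least distance from $\theta^{(0)}$.

Given a positive semidefinite kernel $K$ and an offset function $F_0$, let $\hat\psi_K=F_0+\hat f$, where $\hat f$ is the least-norm minimizer of $J(F_0+f)$ on the RKHS ball of radius $R$. EKLR is the case $K=\kappa$, $F_0=\psi_0$.

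Two details differ from Guyomard et al. (2023). We keep the offset $\psi_0$, because it is of order one. We also constrain the RKHS norm, as in their equation (17), rather than the dual coefficients, as in their (28), because the former corresponds to $\Theta_R$. The least-norm rule is needed because a ball constraint does not ensure uniqueness. The lower bounds do not use it.

Fix $\delta\in(0,1)$. Positive constants $c,C$ depend only on $d,r,R,\delta$, and **$p$ is always larger than a constant depending on these four numbers**. Let $\mathcal E$ be the event that both of the following hold.

* **(E1)** For all $j,s$, all $\nu\in\{0,2\}$, and every intersection $A$ of at most four half-planes, the average $\frac1p\sum_k(\beta_k^{(0)})^\nu\mathbb 1\{\upsilon(k)=j,\ s_k=s,\ (\beta_k^{(0)},t_k^{(0)})\in A\}$ is within $p^{-2/5}$ of its expectation.
* **(E2)** $\|\psi_0\|_{\mathcal H}\le C$.

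Empirical averages over a VC-subgraph class with square-integrable envelope have uniform error $O_{\mathbb P}(p^{-1/2})$ (van der Vaart & Wellner, 1996, Sections 2.5–2.6). Hence the probability of (E1) tends to one. By Lemma 2.1, $\mathbb E\|\psi_0\|_{\mathcal H}^2$ is bounded. We can therefore choose the constant in (E2) so that $\mathbb P(\mathcal E)\ge1-\delta/2$.

## 3. Sufficient Width

### 3.1. Approximation at the training inputs

Put $\ell=p^{-1/3}$. For an interval $I$, let $S(I,\theta)$ be the set of neurons for which the segment from $t_k^{(0)}$ to $t_k$ meets $I$. The next lemma adapts the usual count of activation changes, as in Ji et al. (2021).

**Lemma 3.1** (Local structure of the network). *On (E1), for every $\theta\in\Theta_{2R}$ and every closed interval $I\subset[-r,r]$ of length at most $\ell$:*

*(a) $\sum_{k\in S(I,\theta)}\big(1+(\beta_k^{(0)})^2\big)\le Cp^{2/3}$.*

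*(b) Each component of $f_\theta$ is $Cp^{1/6}$-Lipschitz, and its derivative has total variation at most $Cp^{1/6}$ on $I$.*

*(c) $\|f_\theta-g_0^T(\theta-\theta^{(0)})\|_\infty\le Cp^{-1/6}$.*

*(d) On any finite subset of $Q$, the sets $\{f_{\theta'}:\theta'\in\Theta_R\}$ and $\{f:\|f\|_{\mathcal H}\le R\}$ are within Hausdorff distance $Cp^{-1/6}$ in sup norm.*

*Proof.* See Appendix A. □

**Lemma 3.2** (Stability of the fitted scores). *On $\mathcal E$, suppose that the feasible scores of the network and of a kernel model, restricted to the training inputs, are within Hausdorff distance $\rho\le1$ in sup norm. Then $\sum_i(\hat\psi-\hat\psi_K)(x^{(i)})^2\le CN\rho$.*

*Proof.* Take a feasible kernel score $F$ within $\rho$ of $\hat\psi$ on the data. Since $J$ is $N$-Lipschitz, $J(F)\le J(\hat\psi_K)+2N\rho$. All feasible scores are bounded by $C$ on the data, so $J$ is strongly convex in these values on the convex feasible set of the kernel model. Thus $c\sum_i(F-\hat\psi_K)(x^{(i)})^2\le2N\rho$, and the claim follows. □

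### 3.2. Approximation at all inputs

Define $B=1$ if $d=1$, $B=N$ if $d=2$, and $B=Nd^N$ if $d\ge3$.

**Lemma 3.3** (Stability of additive interpolation). *For any $x,x^{(1)},\dots,x^{(N)}\in Q$, the projection of $\kappa(x,\cdot)$ onto the span of the $\kappa(x^{(i)},\cdot)$ can be written as $\sum_i\alpha_i\kappa(x^{(i)},\cdot)$ with $\|\alpha\|_1\le CB$ and $\|\alpha\|_2^2\le CB$.*

*Proof.* See Appendix B. □

By the representer theorem, EKLR extends its fitted values by kernel interpolation. The trained network does nearly the same, however degenerate the data are.

**Proposition 3.4** (Approximate representer theorem). *On $\mathcal E$, let $\varepsilon=NBp^{-1/6}$ be below a small constant. For every dataset of size $N$ and every $x\in Q$, there is $\alpha\in\mathbb R^N$ with $\|\alpha\|_2^2\le CB$ such that both $f=\hat\psi-\psi_0$ and $f=\hat\psi_\kappa-\psi_0$ satisfy*

$$\Big|f(x)-\sum_i\alpha_if(x^{(i)})\Big|\le C\varepsilon^{1/4}.$$

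*Proof.* See Appendix C. □

**Theorem 3.5** (Sufficient width). *Let $P_1(N)=N^6$, $P_2(N)=N^{12}$, and $P_d(N)=N^{12}d^{6N}$ for $d\ge3$. On $\mathcal E$, simultaneously for all $N$ and all datasets of size $N$,*

$$\max_i|\hat\psi-\hat\psi_\kappa|(x^{(i)})\le C\Big(\frac{N^6}p\Big)^{1/12},\qquad\|\hat\psi-\hat\psi_\kappa\|_\infty\le C\Big(\frac{P_d(N)}p\Big)^{1/24}.$$

*Proof.* Lemmas 3.1(d) and 3.2 give $\sum_i(\hat\psi-\hat\psi_\kappa)(x^{(i)})^2\le CNp^{-1/6}$, which proves the first bound. Note that $\varepsilon^6=P_d(N)/p$. For small $\varepsilon$, Proposition 3.4 and Cauchy–Schwarz bound the difference at any $x$ by $C\varepsilon^{1/4}+C\varepsilon^{1/2}$. Otherwise the second bound holds because both scores are bounded. □

## 4. Necessary Width

### 4.1. Lower bound for the expected kernel

Across a gap of length $w$, EKLR can create a step of height about $\sqrt w$, while the network can create at most $Cwp^{1/6}$. We place two groups of samples across a very short gap, so that EKLR spends nearly all of its norm on a step from which the network gains almost nothing. The remaining samples pull weakly on the score at a distant point, and only the network follows them. With $N$ samples, this pull can have strength $1$, $1/N$ or $2^{-\Theta(N)}$, according to the number of features.

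**Theorem 4.1** (Necessary width). *Let $N_1(p)=p^{1/6}$, $N_2(p)=p^{1/12}$, and $N_d(p)=\log p$ for $d\ge3$.*

*(i) With probability at least $1-\delta$, there are a dataset of size at most $CN_d(p)$ and an input $x^\star$ such that $|\hat\psi(x^\star)-\hat\psi_\kappa(x^\star)|\ge c$.*

*(ii) There are a dataset of size at most $CN_d(p)$ and an input $x^\star$, both independent of the initialization, such that with probability at least $c$,*

$$\hat\psi(x^\star)\le-c\qquad\text{and}\qquad\hat\psi_\kappa(x^\star)\ge c.$$

*In both cases, the value of any additive function at $x^\star$ is determined by its values at the training inputs.*

*Proof.* See Appendix D. □

The weak pull is an instance of concurvity (Buja et al., 1989). For $d=2$ we use the staircase paths of Diliberto & Straus (1951). Doubling configurations similar to ours for $d\ge3$ appear in Kłopotowski et al. (2004).

### 4.2. Lower bound for every kernel

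A kernel smoothed at scale $\ell$ might avoid the preceding example. However, on an interval of length $\ell$ the network has a budget for the total variation of its slope. This budget is of $\ell_1$ type, so no Hilbert norm reproduces it.

**Theorem 4.2** (No kernel lowers the threshold $N^6$). *On $\mathcal E$, let $K$ and $F_0$ be any kernel and offset. They may depend on $p$ and on the initialization, but not on the data. Then some dataset of size at most $Cp^{1/6}$ satisfies*

$$\max_i|\hat\psi-\hat\psi_K|(x^{(i)})\ge c.$$

*Proof.* See Appendix E. □

Rescaling $K$ covers any other data-independent choice of radius.

**Corollary 4.3** (Optimality of the rate $p^{-1/6}$). *On $\mathcal E$, the set $\{\psi(\cdot,\theta):\theta\in\Theta_R\}$ is at sup-norm Hausdorff distance at least $cp^{-1/6}$ from every translate of every RKHS ball.*

*Proof.* Apply Lemma 3.2 to the dataset of Theorem 4.2. □

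Lemma 3.1(c) shows that this rate is attained. Taking $K=\kappa_0$ also shows that the bound $R^2/(2\sqrt p)$ in Theorem 3.4 of Guyomard et al. (2023) fails for large $p$. Its proof applies a second-order Taylor formula across the kinks of the ReLU. We do not use that bound.

## 5. Conclusion

At fixed radius, the least-norm globally trained SATURNN converges to EKLR uniformly over datasets of a given size. The width needed is polynomial in the sample size for one or two features and exponential for three or more. These are worst-case results about global minimizers. They make no claim about gradient descent or about samples from a fixed well-conditioned distribution. The base of the exponential and the best error rate above the thresholds remain open.

## A. Proof of Lemma 3.1

Write $\Delta\beta_k$ and $\Delta t_k$ for the displacements from the initialization.

(a) Fix $u\in I$ and let $z_k=|t_k^{(0)}-u|$. The condition $z_k\le\ell\max(2,|\beta_k^{(0)}|)$ describes a strip and two wedges. By (E1), the neurons satisfying it contribute at most $Cp(\ell+p^{-2/5})$. Any other $k\in S(I,\theta)$ has $|\Delta t_k|\ge z_k/2$, so $1+(\beta_k^{(0)})^2\le5(\Delta t_k)^2/\ell^2$. These neurons contribute at most $20R^2p^{2/3}$.

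(b) Neurons outside $S=S(I,\theta)$ contribute a function that is affine on $I$, with slope at most $p^{-1/2}\sum_k|\Delta\beta_k|\le2R$. By (a) and Cauchy–Schwarz, those in $S$ contribute at most $p^{-1/2}\sum_S(2|\beta_k^{(0)}|+|\Delta\beta_k|)\le Cp^{1/6}$ to the slope and to its variation.

(c) The linearization error of neuron $k$ at $x$ is at most

$$p^{-1/2}\Big(|\Delta\beta_k\Delta t_k|+|\beta_k^{(0)}\Delta t_k|\,\mathbb 1\{k\in S(\{x_{\upsilon(k)}\},\theta)\}\Big).$$

Sum over $k$, and use (a) and Cauchy–Schwarz.

(d) Write $\kappa_0=1/p+\sum_j\kappa_{0,j}$. The ReLU product in (1) is bounded and monotone in $t$, so it is a mixture of indicators of half-lines with bounded total weight. Hence (E1) gives

$$\|\kappa_{0,j}-\kappa_j\|_\infty\le Cp^{-2/5}.\tag{2}$$

On a finite set, the balls of $\kappa_0$ and $\kappa$ have support functions $R\sqrt{a^T\kappa_0a}$ and $R\sqrt{a^T\kappa a}$. These differ by at most $Cp^{-1/5}\|a\|_1$, so the balls are within Hausdorff distance $Cp^{-1/5}$. The first ball is $\{g_0^T\eta:\|\eta\|_2\le R\}$, and (c) finishes the proof. □

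## B. Proof of Lemma 3.3

Let $V$ be the span of the $\kappa(x^{(i)},\cdot)$. For $g\in V$, let $[g]$ be $\max_i|g(x^{(i)})|$ if $d=1$, $\sum_i|g(x^{(i)})|$ if $d=2$, and $d^{N/2}\sum_i|g(x^{(i)})|$ if $d\ge3$. It suffices to prove

$$\|g\|_\infty\le C[g].\tag{3}$$

Indeed, Hahn–Banach then gives $\alpha$ of dual norm at most $C$ with $g(x)=\sum_i\alpha_ig(x^{(i)})$ for all $g\in V$. This identity characterizes the projection, and the dual norm bound implies both claimed bounds.

**Step 1: the interpolant of least energy.** Let $u$ minimize $\mathcal D(u,u)$ among the functions in $\mathcal H$ that equal $g$ on the data. Call the numbers $x_j^{(i)}$ the *nodes* of coordinate $j$. The components of $u$ are linear on each gap $I$ between consecutive nodes and constant beyond the extreme nodes. Interpolants of this form are parametrized affinely by their increments $\xi=(\xi_I)$, which range over an affine space $\mathcal A$.

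We use the convex hull property of weighted least squares (Ben-Tal & Teboulle, 1990; Todd, 1990), whose proof is short. The increments $\xi^*$ of $u$ minimize $\sum\xi_I^2/|I|$, so $\sum\xi_I\xi_I^*/|I|$ is constant on $\mathcal A$. Hence

$$\{\xi\in\mathcal A:\ \xi_I\xi_I^*\ge0\text{ for all }I,\ \ \xi_I=0\text{ whenever }\xi_I^*=0\}$$

is a bounded polytope containing $\xi^*$. It is enough to bound the interpolant $u_\xi$ at a vertex $\xi$. No other element of $\mathcal A$ has support inside that of a vertex, since otherwise the vertex could be perturbed in both directions.

Merge nodes joined by zero increments of $\xi$ into classes. For a point $z$ whose coordinates are nodes, let $\iota(z)$ be the $0/1$ vector with $d$ ones that records their classes. A vector orthogonal to all the $\iota(x^{(i)})$ defines an additive function that vanishes on the data and whose increments are supported in the support of $\xi$. By the uniqueness just noted, this function is zero, so the vector is also orthogonal to $\iota(z)$. Therefore $\iota(z)=\sum_ia_i\iota(x^{(i)})$ for some $a$, and $u_\xi(z)=\sum_ia_ig(x^{(i)})$.

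If $d=1$, one term with $a_i=1$ suffices. In general, use a linearly independent subfamily. By Cramer's rule, each nonzero $a_i$ is a ratio of minors of order at most $N$ of a $0/1$ matrix with $d$ ones per row. For $d=2$ this is a bipartite incidence matrix, which is totally unimodular, so $|a_i|\le1$. For $d\ge3$, Hadamard's inequality gives $|a_i|\le d^{N/2}$. The extrema of $u_\xi$ occur at such points $z$, so $\|u\|_\infty\le[g]$.

**Step 2: passage to $\kappa$.** We claim that, for all $w\in\mathcal H$,

$$|\langle u,w\rangle_{\mathcal H}-2rd\,\mathcal D(u,w)|\le C\|u\|_\infty\|w\|_{\mathcal H}.\tag{4}$$

By density, take $w=\sum_la_l\kappa(z_l,\cdot)$. Following (1), split it into a constant, an indicator part $w^{\rm I}$ and a ReLU part $w^{\rm R}$. Direct integration gives

$$2rd\,\mathcal D(u,w^{\rm I})=\langle u,w\rangle_{\mathcal H}-\tfrac12\big[u(r\mathbf 1)+u(-r\mathbf 1)\big]\sum_la_l,$$

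and $|\sum_la_l|=|\langle1,w\rangle_{\mathcal H}|\le C\|w\|_{\mathcal H}$. The part $w^{\rm R}$ is a mixture of ReLUs whose coefficients have $L^2$ norm at most $C\|w\|_{\mathcal H}$. Its components thus have $H^2$ norm at most $C\|w\|_{\mathcal H}$, and integration by parts gives $|\mathcal D(u,w^{\rm R})|\le C\|u\|_\infty\|w\|_{\mathcal H}$. This proves (4).

Now take $w=g-u$, which vanishes on the data. Then $\langle g,w\rangle_{\mathcal H}=0$, and $\mathcal D(u,w)=0$ by minimality. So $\|w\|_{\mathcal H}^2=-\langle u,w\rangle_{\mathcal H}\le C\|u\|_\infty\|w\|_{\mathcal H}$, which gives (3). □

## C. Proof of Proposition 3.4

**Windows and blocks.** Split $[-r,r]$ into equal closed *windows* of length between $M\ell$ and $2M\ell$, where $M$ is a large constant. Call a neuron *regular* for a window if $|\hat\beta_k|\in[1/2,3]$ and $\hat t_k$ lies in the middle third of that window.

Each window has at least $p^{2/3}$ regular neurons for each feature, orientation and sign of the weight. Indeed, (E1) supplies at least $cMp^{2/3}$ such neurons with $|\beta_k^{(0)}|\in[1,2]$ and initial knot in the middle ninth. At most $R^2p^{2/3}$ knots move by more than $\ell$, and at most $4R^2$ weights move by more than $1/2$.

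In each coordinate, mark every window containing a node, together with its neighbours. A *block* is a connected component of the union of marked windows, and its *core* is the convex hull of its nodes. There are at most $4N$ marked windows. The first window of a block contains no node unless it starts at $-r$, and similarly for the last window at $r$. Since $N\ell$ is small, no block touches both ends.

**The coefficients.** Obtain $\tilde x^{(i)}$ from $x^{(i)}$ by replacing each coordinate with the left endpoint of its core. Take $\alpha$ from Lemma 3.3 applied to the $\tilde x^{(i)}$. Let $\mu$ be the signed measure with mass $1$ at $x$ and mass $-\alpha_i$ at each $\tilde x^{(i)}$. Its total variation is at most $CB$.

By Lemmas 2.1 and 3.1(d), both functions $f$ in the statement satisfy $|f(\tilde x^{(i)})-f(x^{(i)})|\le C\sqrt{N\ell}$. Since $B\sqrt{N\ell}\le\varepsilon$, it suffices to show

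$$\Big|\int f\,d\mu\Big|\le C\varepsilon^{1/4}.\tag{5}$$

Put $h=\int\kappa(z,\cdot)\,d\mu(z)=\mu(Q)/p+\sum_jh_j$. This is a projection residual, so $\|h\|_{\mathcal H}\le C$ and $h(\tilde x^{(i)})=0$. Also $|h_j'|\le CB$.

**Proof of (5) for EKLR.** Correct each $h_j$ so that on each core it equals its value at the left endpoint. Bring the correction linearly back to zero between the end of the core and the end of the block. After the last core, keep the correction constant instead. The resulting function $\bar h$ vanishes at every $x^{(i)}$, and

$$\|\bar h-h\|_{\mathcal H}^2\le CB^2\big(N\ell+(N\ell)^2/\ell\big)\le C\varepsilon^2.$$

The least-norm solution $f$ lies in the span of the $\kappa(x^{(i)},\cdot)$, so it is orthogonal to $\bar h$. Hence $|\int f\,d\mu|=|\langle f,h\rangle_{\mathcal H}|\le C\varepsilon$.

**Proof of (5) for the network.** Let $v=\int g_0\,d\mu$. By (2), $\|v\|_2^2\le C+CB^2p^{-2/5}\le C$. The two coordinates $v_k$ belonging to neuron $k$ satisfy $\|v_k\|_2\le CBp^{-1/2}(1+|\beta_k^{(0)}|)$. For each $\tau=\pm\varepsilon^{1/4}$, we construct $\theta'$ with *exactly* the same training scores as $\hat\theta$ and with

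$$\|\theta'-\hat\theta-\tau v\|_2\le C\sqrt\varepsilon.\tag{6}$$

*Step 1: move the neurons that stay away from the data.* Call a neuron *safe* if the convex hull of its knots in $\theta^{(0)}$, $\hat\theta$ and $\hat\theta+\tau v$ misses all blocks of its coordinate. Cover the blocks by $CN$ intervals of length at most $\ell$. Lemma 3.1(a), applied to $\hat\theta$ and to $\hat\theta+\tau v\in\Theta_{2R}$, gives

$$\sum_{k\text{ unsafe}}\big(1+(\beta_k^{(0)})^2\big)\le CNp\ell.\tag{7}$$

Add $\tau v_k$ to each safe neuron. The omitted coordinates of $v$, including that of $\beta_0$, have squared norm at most $CB^2N\ell\le C\varepsilon^2$.

On the blocks, a safe neuron keeps its initial activation and is bilinear in $(\beta_k,t_k)$. Its output therefore changes by $\tau g_{0,k}^Tv_k$ plus a constant multiple of its initial activation indicator. By Cauchy–Schwarz, the absolute values of these constants sum to at most $Cp^{-1/2}$. So on the blocks, component $j$ changes by $\tau h_j+E_1+E_2$, where:

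* $|E_1|\le CBp^{-2/5}\le CB\ell$, by (2);
* $E_2$ collects the indicator terms and the omitted terms $-\tau g_{0,k}^Tv_k$ of the unsafe neurons. By (7), its supremum and total variation on $[-r,r]$ are at most $CBN\ell$.

On each block the change is affine, with slope at most $|\tau|\|v\|_2\le1$ in absolute value.

*Step 2: cancel the slope on each core.* Consider a block whose first window contains no node. In the other case, run the same construction from right to left. Regular neurons of the block are unsafe, so they have not moved. Fix $W\in[\sqrt p,2\sqrt p]$.

The nodes cut the line into at most $N+1$ closed intervals. In each window of the block, one of these intervals contains at least $p^{2/3}/(2N)\ge\sqrt p/(2\varepsilon)$ regular neurons with $s_k=1$ and positive weight. Among them choose a *packet* of total weight in $[W,W+3]$ and a disjoint *reserve* of $\lceil\sqrt p\rceil$ neurons. Then proceed as follows.

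1. Move the knots of the packet and the reserve to their common weighted mean. No value at a node $u$ changes, because $t\mapsto\phi(u-t)$ is affine on the chosen interval.
2. Transfer the excess weight evenly from the packet to the reserve. The packet now has weight exactly $W$, and the function is unchanged.
3. Move each packet to the mean of the next window, and the last packet to the right endpoint $t^+$ of the block.

Let $t^-$ be the mean in the first window. At every node $u$, the total change telescopes to

$$Wp^{-1/2}\big[\phi(u-t^+)-\phi(u-t^-)\big].$$

This ramp has slope $-W/\sqrt p$ on the core and is constant on every other core. The same construction with negative weights of total $-W'$ gives slope $W'/\sqrt p$. Choose $W,W'\in[\sqrt p,2\sqrt p]$ to cancel the slope from Step 1.

The squared displacement is at most $C(\sqrt p\,\ell^2+p^{-1/2})$ per window, hence at most $CNp^{-1/6}\le C\varepsilon$ in total. The ramps have total variation at most $CN\ell$.

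*Step 3: correct the levels.* At the nodes of a core $\Gamma$, component $j$ has now changed by a constant $\tau h_j(\min\Gamma)+E_\Gamma$. The sequence $(E_\Gamma)$ has supremum and total variation at most $CBN\ell$.

In a node-free window of a block, translate $\lceil p^{2/3}/2\rceil$ positive regular neurons of one orientation, not used in Step 2, by a common amount. This adds a prescribed $H$ at all nodes on one side of the window and nothing on the other side. If $|H|\le CBN\ell$, the translation is at most $C|H|p^{-1/6}\le C\varepsilon\ell$, so the knots stay in the window. The displacement has norm at most $Cp^{1/6}|H|$.

Use one such step between each pair of consecutive cores to remove the differences of $(E_\Gamma)$. Use both orientations in one window to adjust the remaining constant, including $\tau\mu(Q)/p$. The total displacement is at most $Cp^{1/6}BN\ell=C\varepsilon$. The score at $x^{(i)}$ has now changed by $\tau h(\tilde x^{(i)})=0$, and (6) holds.

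*Conclusion.* Let $\eta=\hat\theta-\theta^{(0)}$. Since $\theta'$ has the same loss as $\hat\theta$, the least-norm rule and (6) give $\|\eta\|_2\le\|\eta+\tau v\|_2+C\sqrt\varepsilon$. Squaring for both signs of $\tau$ yields $|\eta^Tv|\le C\varepsilon^{1/4}$. By Lemma 3.1(c), $|\int f_{\hat\theta}\,d\mu-\eta^Tv|\le CBp^{-1/6}\le C\varepsilon$. This proves (5). □

## D. Proof of Theorem 4.1

Let $d'=\min(d,3)$, and let $e_1$ denote the first basis vector. Fix constants $\varrho\in(0,r/2]$ and $\tau>0$, and a rational $q\in(0,1)$ with denominator $D$. Put $\lambda=\sigma^{-1}(q)$. Suppose that (E1) holds, that $\|\psi_0\|_{\mathcal H}\le C$, and that the following two conditions hold for a sufficiently small constant $\zeta\in(0,R/2]$.

* **(H1)** There are maps $X_j:[-1,1]\to[-\varrho/2,\varrho/2]$ and a function $F^\circ$ with $\|F^\circ-\psi_0\|_{\mathcal H}\le\zeta$ such that $F^\circ(X(u))=\lambda+\tau\sum_ju_j$, where $X(u)=(X_1(u_1),\dots,X_{d'}(u_{d'}),0,\dots,0)$.
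* **(H2)** Some $F^\star$ with $\|F^\star-\psi_0\|_{\mathcal H}\le R$ equals $\lambda$ on $[-\varrho,\varrho]^{d'}\times\{0\}$.

We construct from $X$ a dataset for which $x^\star=X(e_1)$ satisfies

$$|\hat\psi(x^\star)-\lambda|\le\tau/8,\qquad|\hat\psi_\kappa(x^\star)-\lambda-\tau|\le\tau/8.\tag{8}$$

The two conditions are verified at the end.

**The design.** For an integer $n\ge1$, define a set $U\subset[-1,1]^{d'}$ and a number $\gamma$.

* For $d=1$, let $U=\{1\}$ and $\gamma=1$.
* For $d=2$, let $U$ consist of $(\frac in,-\frac in)$ and $(\frac{i+1}n,-\frac in)$ for $0\le i<n$, and let $\gamma=1/n$.
* For $d\ge3$, let $U$ consist of $(2^{-n},0,0)$ and of $(a,-a,0)$, $(a,0,-a)$, $(2a,-a,-a)$ for $a=2^{-1},\dots,2^{-n}$, and let $\gamma=4^{-n}$.

In each case, for every additive function $G$,

$$\sum_{u\in U}\Big(\sum_ju_j\Big)^2=\gamma,\qquad G(e_1)^2\le\frac C\gamma\sum_{u\in U}G(u)^2.\tag{9}$$

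The equality is immediate. For $d=2$, the inequality follows from Cauchy–Schwarz and

$$G(e_1)=G(0)+\sum_{i<n}\big[G(\tfrac{i+1}n,-\tfrac in)-G(\tfrac in,-\tfrac in)\big].$$

For $d\ge3$, additivity gives

$$G(2a,0,0)-2G(a,0,0)=G(2a,-a,-a)-G(a,-a,0)-G(a,0,-a).$$

Multiply the identity for $a=2^{-i}$ by $2^{i-1}$ and sum over $i$. The left side telescopes to $G(e_1)-2^nG(2^{-n}e_1)$, and Cauchy–Schwarz applies again. Inequality (9) also proves the last sentence of the theorem.

Let $L$ be a large constant and let $n$ be the least integer with $n/\gamma\ge L^3p^{1/6}$. Then $n/\gamma\le8L^3p^{1/6}$ and $n=O(N_d(p))$. Put

$$w=(L\gamma/n)^2,\qquad x^-=X(0),\qquad x^+=X(0)+we_1.$$

Place $D$ samples at each $X(u)$, $u\in U$, of which $Dq$ have label 1. Place $nD$ further samples at each of $x^\pm$, of which $n(Dq\pm1)$ have label 1. There are $O(n)$ samples, all in the ball of radius $r$. Up to an additive constant,

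$$J(F)=E(F)-n\big[F(x^+)-F(x^-)\big],\qquad E(F)=\sum_i\Lambda_q(F(x^{(i)})),$$

where $\Lambda_q(z)$ is $\log(1+e^z)-qz$ minus its minimum. On bounded sets, $\Lambda_q(z)$ is comparable to $(z-\lambda)^2$. In the next two paragraphs, $C$ does not depend on $L$ or $\zeta$.

**The network.** By (H2) and Lemma 3.1(d), some feasible network has $E\le Cnp^{-1/3}$. By Lemma 3.1(b), every feasible network has $|f_\theta(x^+)-f_\theta(x^-)|\le Cwp^{1/6}$. Optimality therefore gives $E(\hat\psi)\le Cn(p^{-1/3}+wp^{1/6})$. Applying (9) to $G=\hat\psi\circ X-\lambda$,

$$(\hat\psi(x^\star)-\lambda)^2\le C\frac n\gamma\big(p^{-1/3}+wp^{1/6}\big)\le C\big(L^3p^{-1/6}+L^{-1}\big).$$

**The kernel model.** Write $\kappa(x^+,\cdot)-\kappa(x^-,\cdot)=\omega\chi$ with $\omega>0$ and $\|\chi\|_{\mathcal H}=1$. The indicator terms in (1) give $\omega^2\ge w/(2rd)$. Since $\kappa$ is Lipschitz, $\|\chi\|_\infty\le C\sqrt w$.

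The score $F^\circ+(R-\zeta)\chi$ is feasible. By (H1), (9) and the bound $|F^\circ(x^+)-\lambda|\le C\sqrt w$, it has $E\le C(\gamma+nw)$. Comparing it with $\hat\psi_\kappa=\psi_0+\hat f$ and using $E\ge0$,

$$\langle\hat f,\chi\rangle_{\mathcal H}\ge R-2\zeta-\frac{C(\gamma+nw)}{n\omega}\ge R-2\zeta-C(L^{-1}+\sqrt w).$$

Since $\|\hat f-R\chi\|_{\mathcal H}^2\le2R(R-\langle\hat f,\chi\rangle_{\mathcal H})$, it follows that

$$\|\hat\psi_\kappa-F^\circ\|_\infty\le C(\zeta+L^{-1}+\sqrt w)^{1/2}.$$

Now $F^\circ(x^\star)=\lambda+\tau$. Taking $\zeta$ small, $L$ large and then $p$ large proves (8).

**Proof of (i).** Take $F^\circ=\psi_0$. Each component satisfies $\mathbb E\,\psi_{0,j}'(t)^2\le1$. So for small $\varrho$, with probability at least $1-\delta/4$, the energy $\sum_{j\le d'}\int_{-\varrho}^{\varrho}(\psi_{0,j}')^2$ is below any prescribed constant. The increments $\psi_{0,j}(\varrho/2)-\psi_{0,j}(-\varrho/2)$ have nondegenerate Gaussian limits. So for small $\tau$, with probability at least $1-\delta/4$, they all exceed $4\tau$ in absolute value. Intersect these two events with $\mathcal E$.

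Absorb constants so that $\psi_0=\sum_{j\le d'}\psi_{0,j}$ when the other coordinates vanish. The range of $\psi_{0,j}$ on $[-\varrho/2,\varrho/2]$ contains an interval $[m_j-2\tau,m_j+2\tau]$, and $|\sum_jm_j|\le C$. For a large constant $D$, some $q\in D^{-1}\mathbb Z\cap(0,1)$ has $|\lambda-\sum_jm_j|\le\tau$. Shift $m_1$ so that $\sum_jm_j=\lambda$. By the intermediate value theorem, choose $X_j(u)$ with $\psi_{0,j}(X_j(u))=m_j+\tau u$. This gives (H1).

For (H2), obtain $F^\star$ from $\psi_0$ by setting the derivatives of its first $d'$ components to zero on $[-\varrho,\varrho]$, while keeping the value at $X(0)$. The energy bound and Lemma 2.1 give $\|F^\star-\psi_0\|_{\mathcal H}\le R$. Only finitely many values of $q$ occur, so the constants are uniform, and (8) proves (i).

**Proof of (ii).** Take $\varrho=r/2$, $X_j(u)=\varrho u/2$, $F^\star=\lambda$, and $F^\circ=\lambda+(2\tau/\varrho)\sum_{j\le d'}x_j$. Choose $\tau$ with $\|F^\circ-F^\star\|_{\mathcal H}\le R/2$, and then a rational $q$ with $\lambda\in[-3\tau/4,-\tau/4]$. The dataset is now deterministic. On the event $\|\psi_0-F^\circ\|_{\mathcal H}\le\zeta$, the norm of $\psi_0$ is bounded and both (H1) and (H2) hold.

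By the central limit theorem in the Hilbert space of additive $H^1$ functions, $\psi_0$ converges in law to a centred Gaussian element. Its covariance is injective because the ReLU features span a dense subspace, so every open ball has positive probability. By Lemma 2.1, the event above, intersected with (E1), therefore has probability bounded below. On this intersection, (8) gives $\hat\psi(x^\star)\le-\tau/8$ and $\hat\psi_\kappa(x^\star)\ge\tau/8$. □

## E. Proof of Theorem 4.2

All inputs lie on the first axis, which we identify with $[-r,r]$. We choose constants $\tau,a,L,m,\epsilon$ in this order, with $L$ and $m$ integers. In this proof, $c$ and $C$ do not depend on $L,m,\epsilon$, and $o(1)$ refers to $p\to\infty$ with all five constants fixed.

**The datasets.** Put $w=\ell/(2m)$ and $A=\lceil amp^{1/6}\rceil$, so that $Awp^{1/6}\to a/2$. The *sites* are $u_l=lw$ for $0\le l\le2m$. Let $n=C_1LA$ and $n_0=\lfloor n\sigma(\psi_0(0))\rfloor$, where the integer constant $C_1$ ensures $3LA\le n_0\le n-3LA$.

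For $b\in\mathbb Z^{2m+1}$ with $\|b\|_\infty\le3LA$ and $y\in\{0,1\}$, the dataset $(b,y)$ has $n$ samples at each $u_l$, of which $n_0+b_l$ have label 1. It has one more sample at $z=r/2$, with label $y$. Its size is $O(p^{1/6})$.

Write $\langle b,F\rangle=\sum_lb_lF(u_l)$. Let $\bar b$ be the mean of $b$ and $q=(n_0+\bar b)/n$. With $\Lambda_q$ as in Appendix D, up to an additive constant,

$$J(F)=n\sum_l\Lambda_q(F(u_l))-\langle b-\bar b\mathbf 1,F\rangle+\big[\log(1+e^{F(z)})-yF(z)\big].\tag{10}$$

For $1\le i\le m$, define the vector $G_i$ by $\langle G_i,F\rangle=F(u_{2i-2})-2F(u_{2i-1})+F(u_{2i})$.

**Claim 1.** *For suitable $\tau,a>0$, if $b=A\sum_i\varsigma_iG_i$ with $\varsigma_i\in\{-1,0,1\}$, then*

$$(2y-1)(\hat\psi(z)-\psi_0(z))\ge3\tau,\qquad\hat\psi(u_l)=\psi_0(0)+o(1).$$

The second differences $\langle G_i,f_\theta\rangle$ are integrals of disjoint hat functions of height $w$ against $df_\theta'$. Lemma 3.1(b) therefore gives $|\langle b,f_\theta\rangle|\le CAwp^{1/6}\le Ca$ on $\Theta_R$.

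For small $\tau$, the function $(2y-1)(16\tau/r)\phi(x_1-r/4)$ has $\mathcal H$-norm at most $R$. It vanishes at the sites and equals $4\tau(2y-1)$ at $z$. By Lemma 3.1(d), some feasible $f_\theta$ matches it at these points within $Cp^{-1/6}$. By (E2), $\psi_0(u_l)=\psi_0(0)+O(p^{-1/6})$. So the first term of (10) is $o(1)$ for this network.

By optimality, the sum of the first and last terms of (10) at $\hat\psi$ exceeds the last term for this network by at most $Ca+o(1)$. The last term is monotone in $F(z)$, with slope bounded away from zero on bounded sets. Taking $a$ small gives the first assertion. The first term of (10) at $\hat\psi$ is bounded while $n\to\infty$, which gives the second.

**Claim 2.** *There is $L$, independent of $m$, and for each $m$ there is $\epsilon_m\in(0,1)$, such that if $b=LAG_i+e$ with $\|e\|_1\le\epsilon_mA$, then $|\hat\psi(z)-\psi_0(z)|\le\tau$.*

Suppose otherwise, and let $S=S([0,\ell],\hat\theta)$. Neuron $k$ contributes at most $Cp^{-1/2}(1+|\beta_k^{(0)}|)$ times its displacement to $f_{\hat\theta}$. By Lemma 3.1(a), the neurons in $S$ contribute $O(p^{-1/6})$ uniformly. The other coordinates, including $\beta_0$, therefore have squared displacement at least some $c_1>0$. Modify $\hat\theta$ in three steps.

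1. Reset those other coordinates to their initial values. This subtracts a function that is affine on $[0,\ell]$, so $\langle G_i,\cdot\rangle$ is unchanged.
2. By (E1), for a large constant $M$, at least $p^{2/3}$ neurons outside $S$ have $\upsilon(k)=1$, $\beta_k^{(0)}\in[1,2]$ and $t_k^{(0)}\in[2\ell,M\ell]$. Move $\lfloor c_2p^{2/3}\rfloor$ of their knots to $u_{2i-1}$, where $c_2=\min(1,c_1/(2M^2))$. The squared displacement is at most $c_1/2$. This raises $\langle G_i,\cdot\rangle$ by at least $(c_2-o(1))wp^{1/6}$ and changes the score uniformly by $O(p^{-1/6})$.
3. The score at $0$ is now within $C\epsilon_m+o(1)$ of $\sigma^{-1}(q)$. Make the two equal by a common translation of the neurons outside $S$ with $\upsilon(k)=s_k=1$, $\beta_k^{(0)}\in[1,2]$ and $t_k^{(0)}\le-r/2$. There are at least $cp$ of them. This adds a constant on $[0,\ell]$, with squared displacement at most $C\epsilon_m^2+o(1)$, which is below $c_1/2$ for small $\epsilon_m$.

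The new parameter lies in $\Theta_R$. By Lemma 3.1(b) and (E2), its first term in (10) is $o(1)$. The term $\langle e-\bar e\mathbf 1,\cdot\rangle$ changes by at most $C\epsilon_mA\ell p^{1/6}\le Cm\epsilon_m$, and the last term of (10) changes by at most $C$. So $J$ decreases by at least

$$Lac_2/2-C-Cm\epsilon_m-o(1).$$

This is positive for large $L$ and small $\epsilon_m$, which contradicts optimality.

**No kernel satisfies both claims.** Write the feasible kernel scores as $F_0+\langle\Phi(\cdot),\eta\rangle$ with $\|\eta\|\le1$, and put $\Phi(b)=\sum_lb_l\Phi(u_l)$. Let $\epsilon\le\tau/2$. Suppose that $|\hat\psi-\hat\psi_K|\le\epsilon$ at the training inputs of every dataset $(b,y)$ and of the two one-sample datasets at $z$. On the latter, $\hat\psi_K(z)=F_0(z)\pm\|\Phi(z)\|$. Hence $\|\Phi(z)\|\le C$.

Fix $b=A\sum_i\pm G_i$. Let $\eta_y$ be the kernel solution for $(b,y)$, with score $F^y$, and let $\rho_y=-\nabla_\eta J$ at this solution. Optimality gives $\rho_y=\|\rho_y\|\eta_y$. Together with the monotonicity of $\sigma$, this yields

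$$\tfrac12\|\rho_1\|\,\|\eta_1-\eta_0\|^2\le\langle\rho_1-\rho_0,\eta_1-\eta_0\rangle\le F^1(z)-F^0(z)\le C.$$

By Claim 1, $F^1(z)-F^0(z)\ge5\tau$. Thus $\|\eta_1-\eta_0\|\ge c$, and so $\|\rho_1\|\le C$. Moreover,

$$\rho_1=\Phi(b+e)+(1-\sigma(F^1(z)))\Phi(z),\qquad e_l=n_0-n\sigma(F^1(u_l)),$$

and Claim 1 gives $\|e\|_\infty\le\epsilon n$. Consider the nonnegative quadratic form

$$\mathcal Q(b)=\min_{e\in\mathbb R^{2m+1}}\Big[\|\Phi(b+e)\|^2+\frac{\|e\|_2^2}{(2m+1)\epsilon^2n^2}\Big].$$

We have shown that $\mathcal Q(A\sum_i\pm G_i)\le C$ for every choice of signs. Averaging over the signs gives $\sum_i\mathcal Q(AG_i)\le C$. Hence, for some $i$ and some $e$,

$$\|\Phi(LAG_i+e)\|\le CL/\sqrt m,\qquad\|e\|_2\le CL\epsilon n.$$

Round $e$ to an integer vector $e'$ and put $b'=LAG_i+e'$. If $\epsilon$ is small in terms of $L$ and $m$, then $\|e'\|_1\le\epsilon_mA$. Let $F$ and $F'$ be the kernel solutions for $(0,1)$ and $(b',1)$, and put $H=F'-F$. Claims 1 and 2 give

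$$|H(z)|\ge2\tau-2\epsilon\ge\tau.$$

On the other hand, add the first-order optimality inequalities for $F$ and $F'$. Both scores are bounded on the data, so $\sigma'\ge c$ between them, and we obtain

$$cH(z)^2+cn\sum_lH(u_l)^2\le\langle b',H\rangle\le\frac{CL}{\sqrt m}+\sum_l|H(u_l)|.$$

Thus $H(z)^2\le CL/\sqrt m+Cm/n$. This is smaller than $\tau^2$ when $m$ and then $p$ are large, a contradiction. So one of the datasets considered has a discrepancy larger than $\epsilon$ at a training input. □
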